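\documentclass[11pt,a4paper]{article}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\ALG}{\textsc{Alg}}
\newcommand{\PC}{\textsc{PC}_{\eps}}
\newcommand{\LP}{\textsc{lp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Online Bin Covering with Sublinear Advice:\\ The Exact Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online bin covering, items with sizes in $(0,1]$ arrive one at a time, and the goal is to fill as many bins as possible to level $1$.
When the sizes come from a fixed finite set, correct frequency predictions give a competitive ratio arbitrarily close to $1$.
For arbitrary sizes, the best ratio attainable with predictions or advice of sublinear length was only known to lie between $0.557$ and $\frac{15}{16}$.
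We show that it is exactly $\frac{3-\sqrt2}{2}\approx 0.7929$.
On instances of length $n$, an algorithm can get arbitrarily close to this ratio with $O(\log n)$ bits, while every better ratio requires $\Omega(n)$ bits.
We also locate the transition between the two settings.
For sizes from a known set $S$, ratio $1-\eps$ is attainable with $O(\log n+\log|S|)$ bits, and for some sets $\Omega(\log |S|)$ bits are needed to exceed $\frac{3-\sqrt2}{2}$.
\end{abstract}

\section{Introduction}

In \emph{Bin Covering}, items with sizes in $(0,1]$ are distributed among bins, and the profit is the number of bins that receive a total size of at least $1$.
In the online version, each item must be placed for good before the next one is seen.
Dual-Next-Fit is $\frac12$-competitive~\cite{AJKL84}, and no online algorithm does better~\cite{CT88}.

Information about the future changes this.
Berg and Kamali~\cite{BK24} showed that if the sizes belong to a fixed finite set $S$, then a correct prediction of the frequency of each size gives ratio $1-\eps$.
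They restrict the sizes because predictions of constant length are useless in the \emph{continuous} setting, where sizes are arbitrary.
This leaves open how much of their guarantee survives in that setting if the prediction may be a histogram of growing resolution, or any other summary that is much shorter than the input.

We answer this question exactly.
To cover all kinds of predictions at once, we work in the \emph{advice} model, where an oracle that knows the input may send the algorithm any message of a given length.

\subsection{Previous Work}

Boyar, Favrholdt, Kamali, and Larsen~\cite{BFKL21} initiated the study of bin covering with advice.
They proved that $o(\log\log n)$ bits do not improve on $\frac12$, that $O(\log\log n)$ bits give ratio $\frac{8}{15}$, and that $\Omega(n)$ bits are needed to exceed $\frac{15}{16}$.
Brodnik, Nilsson, and Vujovi\'c improved $\frac8{15}$ to $\frac{135}{242}\approx0.5578$~\cite{BNV25}.
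For rational sizes of $b$ bits, they obtained ratio $\frac23$ with $O(b+\log n)$ bits, and showed that this is the limit of their approach~\cite{BNV23}.

Frequency predictions were studied for bin packing in~\cite{AKS22} and for bin covering in~\cite{BK24}.
The Group Covering algorithm of~\cite{BK24} receives $|S|$ frequencies, and its additive constant grows with the number of ways to fill a bin from $S$.
For a different problem, packing as many items as possible in a given number of bins, Borodin, Pankratov, and Salehi-Abari~\cite{BPS18} showed that the advice needed for near-optimality depends on the precision of the sizes.

We use several known ideas.
Hiding information in a binary search on the sizes is due to Boyar et al.~\cite{BKLL16}.
Mikkelsen~\cite{M16} biased the hidden bits to show that sublinear advice cannot beat $4-2\sqrt2$ for bin packing, and he used martingales in advice lower bounds.
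Our preprocessing adapts linear grouping~\cite{FL81} and an exchange argument of Csirik, Johnson, and Kenyon~\cite{CJK01}.
Our treatment of bins with two items is in the spirit of the analysis of two-sided online matching by Wang and Wong~\cite{WW15}.

\subsection{Contribution}

Throughout, let
\[
\rho=\frac{3-\sqrt2}{2}=0.79289\ldots
\]

\begin{itemize}
\item[] \textbf{Impossibility:}
We lower the bound of $\frac{15}{16}$ to $\rho$ (Section~\ref{sec:lower}).

\begin{theorem}\label{thm:lower}
Every deterministic or randomized algorithm for Online Bin Covering that reads $o(n)$ bits of advice has competitive ratio at most $\rho$.
\end{theorem}

In particular, no prediction of $o(n)$ bits, such as an exact histogram with $o(n/\log n)$ fixed buckets, gives consistency above $\rho$.

\item[] \textbf{Continuous setting:}
Our main result is a matching algorithm, \emph{Plan Covering} (Section~\ref{sec:upper}).

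\begin{theorem}\label{thm:upper}
For every $\eps>0$, there is a deterministic $(\rho-\eps)$-competitive algorithm for Online Bin Covering with arbitrary real sizes that reads $O(\log n)$ bits of advice.
\end{theorem}

Thus, once the advice is longer than a large multiple of $\log n$, more advice is of essentially no use until its length is linear.

The difficulty is that short advice cannot name a size. It can only point to an item that has already arrived.
Such pointers tell the algorithm whether an item was big enough for its intended role, but only after the item has been placed.
Plan Covering therefore bets on items and repairs the bins where it loses.
A linear program chooses the bets, and we show that an optimal dual solution can be redistributed so that almost every bin of a near-optimal solution receives at least $\rho$.

\item[] \textbf{Discrete setting:}
The same tools give the consistency of Group Covering with a prediction whose length is only logarithmic in $|S|$ (Section~\ref{sec:discrete}).

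\begin{theorem}\label{thm:discrete}
For every $\eps>0$ and every known finite set $S$ of sizes, there is a $(1-\eps)$-competitive algorithm that reads $O(\log n+\log|S|)$ bits of advice. The hidden and additive constants depend only on $\eps$.
\end{theorem}

For sizes of $b$ bits, this raises the ratio $\frac23$ of~\cite{BNV23} to $1-\eps$.
Proposition~\ref{prop:lower} shows that the term $\log|S|$ is needed for every ratio above $\rho$.
\end{itemize}

\section{Preliminaries}

\subsection{Online Bin Covering}

An instance is a sequence $\sigma$ of $n$ items with sizes in $(0,1]$. We use the same symbol for an item and its size.
An item is \emph{large} if its size is at least $\frac12$, and \emph{small} otherwise.
A bin is \emph{covered} if its items sum to at least $1$.
To \emph{discard} an item is to put it in a bin that is not used again.
We write $x^+=\max\{x,0\}$, and we set
\[
\mu=1-\rho=0.20710\ldots,\qquad \kappa=1+\sqrt2,\qquad s_0=\frac{\sqrt2}{4},\qquad b_0=\frac{2-\sqrt2}{4}.
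\]
Note that $s_0-b_0=\mu$ and $\kappa\mu=\frac12$.

\subsection{Performance Measures}

Let $\ALG(\sigma)$ and $\OPT(\sigma)$ be the numbers of bins covered by an algorithm $\ALG$ and by an optimal offline solution.
We use the advice-on-tape model~\cite{BKKKM09}.
An oracle that knows $\sigma$ writes an infinite bit string, and we count the bits that $\ALG$ reads.
The algorithm is \emph{$c$-competitive} if there is a constant $b$ such that $\ALG(\sigma)\geqslant c\cdot\OPT(\sigma)-b$ for all $\sigma$, in expectation if $\ALG$ is randomized.
Its \emph{competitive ratio} is the supremum of these $c$.
The \emph{consistency} of an algorithm with predictions is its competitive ratio when the predictions are correct.
There is no restriction on running time.

\section{An Impossibility Result}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let $\delta>0$, let $k$ be a sufficiently large even integer, and let $n$ be a multiple of $k$.
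There are a set $S$ of at most $2^{k+1}$ sizes and a distribution on instances of length $n$ over $S$ such that $\mathbb E[\OPT]\geqslant(1-\delta)\frac n2$, while $\mathbb E[\ALG]\leqslant(\rho+2\delta)\frac n2$ for every algorithm that reads at most $\delta^2k/2$ bits of advice.
\end{proposition}

Theorem~\ref{thm:lower} follows by taking $k=n$ and letting first $n\to\infty$ and then $\delta\to0$.

\begin{proof}
There are $k$ rounds. Independently, each is labelled \emph{low} with probability $2-\sqrt2$, and \emph{high} otherwise.
Let $z_1=2^{k-1}$. For $i<k$, let $z_{i+1}=z_i+2^{k-1-i}$ if round $i$ is low, and $z_{i+1}=z_i-2^{k-1-i}$ if it is high.
Put $g_i=(2n)^{z_i-2^k}$.
Round $i$ consists of $n/k$ items, of size $1-g_i$ if $i$ is odd, and of size $g_i$ if $i$ is even.
Since $1\leqslant z_i<2^k$, at most $2^{k+1}$ sizes are possible.

For $j>i$, we have $g_j>g_i$ if round $i$ is low, and $g_j<g_i$ if it is high.
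The numbers $g_i$ are at most $\frac1{2n}$, and they differ by factors of at least $2n$.
Hence, a bin is covered if and only if it contains two large items, or items $1-g_i$ and $g_j$ with $g_j>g_i$.

\textbf{The optimum:}
Let $h=\lceil k^{2/3}\rceil$.
By Hoeffding's inequality, with probability $1-o(1)$ the numbers of low odd and low even rounds differ by at most $h$ in every prefix.
In that case, match the $j$th low odd round with the $(j+h+1)$st low even round, and the $j$th high even round with the $(j+h+1)$st high odd round.
In each pair the second round comes later, so the pair covers $n/k$ bins.
Only $O(h)$ rounds are unmatched.

\textbf{The algorithm:}
Fix the advice and the random bits.
An item is a \emph{closer} if its bin is covered right after it is placed, and an \emph{opener} otherwise.
We charge the items as follows.
\[
\begin{array}{l|ccc}
 & \text{closer} & \text{opener, low round} & \text{opener, high round}\\\hline
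\text{large} & 1-s_0 & 1-b_0 & s_0\\
\text{small} & b_0 & 0 & s_0
\end{array}
\]
Consider the first closer in a covered bin.
If it is small, the bin contains a large opener from a low round.
If it is large, the bin contains a large opener, or a small opener from a high round.
In all cases the bin has charge at least $1$, so $\ALG$ is at most the total charge.

The placements in round $i$ are determined by the labels of the earlier rounds. Moreover,
\[
(2-\sqrt2)(1-b_0)+(\sqrt2-1)s_0=1-s_0\qquad\text{and}\qquad(\sqrt2-1)s_0=b_0 .
\]
So, given the earlier labels, a large item has expected charge $1-s_0$ and a small item has expected charge $b_0$, wherever they are placed.
These expectations sum to $\rho\frac n2$, and the charge of each round lies in $[0,n/k]$.
By the Azuma--Hoeffding inequality, the total charge exceeds $(\rho+\delta)\frac n2$ with probability at most $e^{-\delta^2k/2}$.
The probability that this happens for some advice string is at most $(2/e)^{\delta^2k/2}=o(1)$.
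\end{proof}

\section{Continuous Setting}\label{sec:upper}

In this section, we prove Theorem~\ref{thm:upper}.
Assume that $1/\eps\geqslant10$ is an integer, and set
\[
D=6/\eps^2,\qquad J=D/\eps,\qquad \Lambda=1000D,\qquad \eta=\Lambda^{-J-2}.
\]
Constants, including those in $O(\cdot)$, depend only on $\eps$.
A \emph{pointer} is the position of an item in the input. It takes $O(\log n)$ bits, and it reveals an exact size once that item has arrived.

\subsection{Simplifying the Instance}

We first glue tiny items together, so that bins with few items suffice.

\begin{lemma}\label{lem:glue}
With $O(\log n)$ bits of advice, $\sigma$ can be converted online to an instance $\sigma'$ of length at most $n$ such that
\begin{enumerate}[label=(\roman*)]
\item every online solution to $\sigma'$ gives an online solution to $\sigma$ with at least the same profit, and
\item the items of $\sigma'$ can cover $(1-3\eps)\OPT(\sigma)-2$ bins with at most $D$ items each.
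\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\OPT(\sigma)\geqslant1$ and $Q=5N/\eps$.
For (ii), it suffices to cover $(1-2\eps)N-2$ bins using at most $6N/\eps$ items, since at most $\eps N$ of these bins have more than $D$ items.
If $n\leqslant Q$, take $\sigma'=\sigma$.

Otherwise, let $y$ be the $Q$th largest size, and let $e$ be the first item with size in $[y/n,2y]$.
The advice points to $e$ and gives the integer $j=O(\log n)$ for which $\theta=2^je$ lies in $(y/2,y]$.
Call an item \emph{big} if its size is at least $2\theta$, or if it is among the first $h$ items with size in $[\theta,2\theta)$.
The advice gives $h$, chosen so that exactly $Q$ items are big.
Of the other items, those before $e$ are \emph{dust}, and the rest are \emph{sand}.
The dust has total size less than $y<2\theta$, and each sand item is less than $2\theta$.
Sand can be recognized online. All other items are passed on to $\sigma'$.

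Take an optimal solution that uses all items.
Its $\lceil\eps N\rceil$ bins with the most big items contain at least $5N$ of them.
Dissolve these bins, and give five big items to each other bin.
In a remaining bin with sand of total size $V$, replace the sand and the dust by one \emph{lump} of size $\lambda\theta$, where $\lambda=(\lfloor V/\theta\rfloor-2)^+\leqslant2n$.
This loses less than $5\theta$, so the bin stays covered.
Sort the bins by non-increasing $\lambda$, and cut them into groups of $\lceil\eps N\rceil$.
Drop the first group, and raise each $\lambda$ to the maximum in its group.
The advice lists these at most $1/\eps$ values and their multiplicities.

The lumps with $\lambda>0$ are built from the sand, one after another.
When the first sand item of a lump arrives, we present an item of size $\min\{1,\lambda\theta\}$ in $\sigma'$.
We then send sand to the bin of this item until that sand amounts to $\lambda\theta$.
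This uses less than $(\lambda+2)\theta$, which is at most the sand of the corresponding bin in the previous group.
So the sand suffices, and leftover sand is discarded.
The solution we have constructed uses at most $Q+N\leqslant 6N/\eps$ items.
\end{proof}

From now on, the instance is $\sigma'$.
Items of size $1$ get their own bins, and we ignore them.
Let $N$ be the largest number of bins that the other items can cover with at most $D$ items each.
We may assume that $N$ exceeds any given constant.

Rank the items by non-increasing size.
Cut the first $DN$ items (all items, if there are fewer) into \emph{classes} of $g=\lfloor\eps^2N/D\rfloor$ consecutive ranks; the last class may be smaller.
There are at most $K=3D^2/\eps^2$ classes.
For an item $x$ in a class, let $r(x)$ and $R(x)$ be the smallest and largest size in that class.
A set $B$ of at most $D$ such items is a \emph{normal bin} if
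\begin{equation}\label{eq:normal}
\sum_{x\in B}r(x)\geqslant1,\qquad\text{and}\qquad\sum_{x\in B\setminus\{y\}}R(x)<1\quad\text{for all }y\in B .
\end{equation}
A normal bin has at least two items, and subtracting the inequalities gives
\begin{equation}\label{eq:width}
R(x)-r(x)<r(y)\qquad\text{for all distinct }x,y\in B .
\end{equation}

\begin{lemma}\label{lem:normal}
There are $(1-3\eps)N$ disjoint normal bins.
\end{lemma}

\begin{proof}
Start with $N$ covered bins of at most $D$ items each, using only the first $DN$ ranks.
Repeat the following $J$ times.
Delete the bins with an item of rank at most $2g$, and in the others replace each item of rank $i$ by the item of rank $i-2g$.
Then remove items from each bin for as long as it stays covered.

In some repetition, at most $DN/J=\eps N$ items are removed.
At least $N-2gJ-\eps N\geqslant(1-3\eps)N$ bins survive that repetition without losing an item.
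In these bins, use rank $i-g$ where that repetition replaced rank $i$ by rank $i-2g$.
The three ranks lie in consecutive classes, which gives~\eqref{eq:normal}.
\end{proof}

\subsection{An Algorithm with Logarithmic Advice}

\paragraph{The Strategy of Plan Covering}

Let $\Phi=\lfloor\eps N/A\rfloor$, where $A=D(K+1)^D+4K+(K+1)/\eps$.
The advice cuts the input into a constant number of \emph{epochs}, each containing at most $\Phi$ items that belong to classes.

At the start of epoch $t$, the advice points to the smallest item seen so far in each class $c$ that has appeared. Let $m_c(t)$ be its size.
The \emph{anchors} of the epoch are these sizes and the numbers $0,\frac12,1$.
Its \emph{thresholds} are the numbers in $[0,1]$ of the form
\[
\alpha+j\eta^2s,
\]
where $\alpha$ is an anchor, $s$ is the distance between two anchors, and $j$ is an integer with $|j|\leqslant\eta^{-4}$.
They include the anchors and all multiples of $\frac1{60}$.

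Let $\ell<\ell'$ be consecutive thresholds.
The items of the epoch with size in $[\ell,\ell')$, if there are any, form a \emph{cell} $C$.
It has \emph{floor} $\ell(C)=\ell$ and \emph{width} $\ell'-\ell\leqslant\eta^2$.
There are a constant number of cells, and the algorithm knows the cell of an item when it arrives.
With $\alpha$ and $s$ as above,
\begin{equation}\label{eq:res}
\text{if }|x-\alpha|<s/\eta^2,\text{ then the cell of $x$ has width at most }\eta^2s .
\end{equation}

Consider an item $x$ of epoch $t$ whose class $c$ has appeared before that epoch.
It is \emph{safe} if $x\geqslant m_c(t)$, and \emph{risky} otherwise.
All risky items of a cell belong to one class, since the threshold $m_c(t)$ separates the risky items of class $c$ from all classes of larger items.
If $C$ contains risky items, let $\nu(C)$ be their smallest size.
The items of $C$ of size at least $\nu(C)$ are its \emph{winners}, and $q(C)$ is the fraction of $C$ that they form.
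Other cells have no winners.
The algorithm cannot recognize a winner on arrival, but one pointer identifies all past winners of a cell.

A \emph{plan} is a decision tree that describes how to fill one bin. It has three kinds of steps, of which the last two require $q(C)>0$.
\begin{itemize}
\item \emph{Take} from $C$. This uses one item of $C$ and earns credit $\ell(C)$.
\item \emph{Try} $k$ items from $C$, where $k\leqslant3$. This uses $k$ items of $C$. With probability $q(C)^k$, the step \emph{succeeds} and earns $k\nu(C)$. Otherwise it \emph{fails} and earns $k\ell(C)$. The plan branches on the outcome.
\item \emph{Fish} in $C$, that is, add items until a winner is caught. This uses $1/q(C)$ items of $C$ and earns $\nu(C)$.
\end{itemize}
Every path from the root to a leaf must have at most $5D$ steps and total credit at least $1$.
Along a path, the epochs must be non-decreasing, and they must increase strictly after a try.
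There are a constant number of plans.
Let $u_P(C)$ be the expected number of items of $C$ used by plan $P$, and let
\[
\LP=\max\Big\{\sum_Pz_P\ \Big|\ z\geqslant0,\ \sum_Pz_P\,u_P(C)\leqslant|C|\text{ for every cell }C\Big\}.
\]
Plan Covering, $\PC$, executes an optimal solution $z$; see Algorithm~\ref{alg:pc}.
The proof of the next lemma specifies how the items are assigned.

\begin{algorithm}
\caption{$\PC$}\label{alg:pc}
\begin{algorithmic}[1]
\STATE Convert the input as in Lemma~\ref{lem:glue}
\STATE Read the epoch boundaries, and the bin count and item sets of every step
\STATE Open the prescribed number of empty bins for each plan
\FOR{each epoch}
\STATE Read the pointers to the anchors, and compute the thresholds
\WHILE{receiving items, $x$, of this epoch}
\STATE Place $x$ as directed by the step that owns it, or discard it if there is none
\ENDWHILE
\STATE Read the pointers that identify the winners of this epoch
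\STATE Move the bins of each try to its success or failure branch
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:execute}
$\PC$ reads $O(\log n)$ bits and covers at least $(1-\eps)\LP-O(1)$ bins.
\end{lemma}

\begin{proof}
If plan $P$ reaches node $v$ with probability $p_v$, then $N_v=\lfloor z_Pp_v\rfloor$ bins pass through $v$.
A take owns a set of $N_v$ items of its cell, a try owns $k$ such sets, and a fish owns a set of $\lfloor N_v/q\rfloor$ items, where $q=q(C)$.
By feasibility of $z$, the cells are large enough.

Choose the sets in a cell one at a time, each as a cyclic interval in the arrival order of the items not yet chosen.
Sliding an interval by one position changes its number of winners by at most one, so some position is within one of the average.
Hence, each set $I$ can be given $q|I|\pm O(1)$ winners. It is described by $O(\log n)$ bits, and its items can be recognized online.
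The bins that pass through a node are known when its epoch begins, since all earlier tries on its path belong to earlier epochs.

\textbf{Take:} The $i$th item goes to the $i$th bin.

\textbf{Try:} The $i$th item of the $j$th set goes to bin $i+h_j$ modulo $N_v$.
For independent uniform shifts $h_j$, an expected $q^kN_v-O(1)$ bins receive $k$ winners, and the advice gives shifts that are at least this good.
After the epoch, the success branch is filled with such bins as far as possible, and the remaining places in both branches are filled with other bins.
Only $O(1)$ bins receive less than their credit.

\textbf{Fish:} Let $\delta=\eps/(5D)$.
The advice cuts the set into $O(1)$ blocks with at most $\lceil\delta^2N_v\rceil$ winners each.
Before each block, a pointer to the smallest winner so far reveals the set $Z$ of bins that have no winner yet.
If $|Z|\leqslant\delta N_v$, the step is finished.
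Otherwise, the items of the block are sent to $Z$ by hashing their positions.
There is a family of hash functions, each described by $O(\log n)$ bits, under which two positions collide with probability at most $1/|Z|$~\cite{CW79}.
So if the block has $h$ winners, the advice can name a function for which at most $\binom h2/|Z|\leqslant\delta h$ pairs of winners collide.
In the end, at most $\delta N_v+O(1)$ bins have no winner.

At least $\LP-O(1)$ bins reach a leaf. All but $5D\delta\cdot\LP+O(1)$ of them receive their full credit, and are therefore covered.
\end{proof}

\subsection{Prices and Good Bins}

It remains to bound $\LP$ from below.
By duality, there are numbers $\pi^\circ(C)\geqslant0$ with $\sum_C|C|\pi^\circ(C)=\LP$ and $\sum_Cu_P(C)\pi^\circ(C)\geqslant1$ for every plan $P$.
We call $\pi(C)=\pi^\circ(C)/(1-\eps)$ the \emph{price} of $C$, and $\sum_C u_P(C)\pi(C)$ the \emph{cost} of $P$.
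Every plan costs at least $1$. In particular, a cell with floor at least $1/j$ has price at least $1/j$, for $j=2,3,4$.

Items inherit the attributes of their cells. We write $\ell(x)$, $\pi(x)$, and $q(x)$, and ``take $x$'' means ``take from the cell of $x$''.
Let $\nu(x)=\ell(x)$ if $x$ is safe, and $\nu(x)=\nu(C)$ if $x$ is a risky item of $C$. In both cases,
\[
\max\{r(x),\ell(x)\}\leqslant\nu(x)\leqslant x .
\]

For $z\in\{0,\frac12,1\}$, a cell is \emph{$z$-wide} if its width exceeds $\eta\,|z-\ell(C)|$. For $z=\frac12$, we also require $\ell(C)<\frac12$.
The floor of a $z$-wide cell is within $\eta$ of $z$, so the three kinds are disjoint.
A cell is \emph{outer} if it is $0$-wide or $1$-wide.
The definition gives
\begin{equation}\label{eq:narrow}
\begin{aligned}
\ell(x)&\geqslant(1-\eta)x&&\text{if $x$ is not $0$-wide},\\
z-\ell(x)&\leqslant(1+2\eta)(z-x)&&\text{if $x<z$ is not $z$-wide, for }z\in\{\tfrac12,1\}.
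\end{aligned}
\end{equation}

Let $\zeta$ be the largest floor of a cell with price at most $\mu$, and let $\zeta=0$ if there is no such cell.
The \emph{magnitude} of a cell is $\min\{\ell(C),1-\ell(C)\}$.

An epoch is \emph{exceptional} in either of two cases.
\begin{enumerate}[label=(E\arabic*)]
\item For some class, with smallest size $r$, the epoch contains its first item, or its first item of size at most $r/(2\eta)$, or its first item of size below $z-\eta^2(z-r)$ for some $z\in\{\frac12,1\}$.
\item Let $p_y(t)$ be the minimum of $1$ and all $\pi^\circ(C)$ for cells $C$ with $\ell(C)\geqslant y$ in epochs $t,t+1,\dots$. Epoch $t$ is exceptional if $p_y(t+1)>p_y(t)+\eps$, where $y$ is $\frac12$ or half the smallest size of some class.
\end{enumerate}
As $p_y$ is non-decreasing, at most $4K+(K+1)/\eps$ epochs are exceptional.

\begin{lemma}\label{lem:good}
There are a number $\zeta'\in[\zeta,\Lambda^J\zeta]$ and $(1-5\eps)N$ disjoint normal bins such that, in each of them, the items lie in distinct epochs, no item lies in an exceptional epoch, and no item has magnitude in $(\zeta',\Lambda\zeta']$.
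\end{lemma}

\begin{proof}
Group the bins of Lemma~\ref{lem:normal} by their multiset of classes. There are at most $(K+1)^D$ groups.
Within a group, form one pool of items for each position in the multiset, and rebuild the bins by drawing one item from each pool.
While the pools have more than $D\Phi$ items, we can draw from distinct epochs.
Dropping the remainders, and the bins that meet exceptional epochs, costs at most $A\Phi\leqslant\eps N$ bins.
Finally, one of the $J$ intervals $(\Lambda^j\zeta,\Lambda^{j+1}\zeta]$, $0\leqslant j<J$, contains the magnitudes of at most $DN/J=\eps N$ of the remaining items. Drop their bins.
\end{proof}

We call these bins \emph{good}.
A cell that is not outer is \emph{active} if its magnitude exceeds $\zeta'$, and \emph{inactive} otherwise.
An active small item has price greater than $\mu$.

\paragraph{Repairs}
Let $x$ be an item of a good bin that is not $0$-wide and has $\pi(x)<1$.
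Put $y=\frac12$ if $x$ is large, and $y=r(x)/2$ if $x$ is small, so that $\ell(x)\geqslant y$.
By (E2), some cell in a later epoch has floor at least $y$ and $\pi^\circ$-value at most $\pi^\circ(x)+\eps$.
To \emph{repair} $x$ is to take from this cell.
We count the cost of a repair as $\pi(x)$.
Because of the factor $1/(1-\eps)$ in the prices, a plan with at most one repair on each path still costs at least $1$.

\begin{lemma}\label{lem:geometry}
Let $x$ and $y$ be distinct items of a good bin $B$.
\begin{enumerate}[label=(\roman*)]
\item If $x$ is $0$-wide, then $\nu(x)\geqslant r(x)/(2\eta)$. If $x$ is $z$-wide for $z\in\{\frac12,1\}$, then $z-\nu(x)\leqslant\eta(z-r(x))$.
\item If $x$ is $0$-wide, then $r(x)\leqslant3\eta\,r(y)$, so $B$ has at most one $0$-wide item. If $x$ is $1$-wide, then $|B|=2$.
\item If $x$ arrives after $y$, then $x-\ell(x)\leqslant\eta^2\nu(y)$.
\item If $B=\{x,y\}$ and $x$ arrives after $y$, then $\nu(y)+\ell(x)\geqslant1$. If also $x$ is outer and $y$ is not, then $\ell(y)+\ell(x)\geqslant1$.
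\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the anchor of the class of $x$ in the epoch of $x$, which exists by (E1). Write $r=r(x)$ and $\ell=\ell(x)$.

\textbf{Proof of (i):}
Let $x$ be $0$-wide.
If $x<m/\eta^2$, then~\eqref{eq:res} gives width at most $\eta^2m$, so $\ell<\eta m$ and $x<2\eta m$.
Hence, a safe $x$ is at least the threshold $m/\eta^2$, and $\nu(x)\geqslant r/\eta^2$.
For a risky $x$, we get $m>r/(2\eta)$.
So no item of its class of size at most $r/(2\eta)$ arrived before this epoch, and by (E1) none arrives during it. Thus $\nu(x)>r/(2\eta)$.

Let $x$ be $z$-wide with $z\in\{\frac12,1\}$.
If $x$ is safe, then~\eqref{eq:res} gives width at most $\eta^2(z-m)$, so $z-\ell<\eta(z-m)\leqslant\eta(z-r)$.
If $x$ is risky, then $z-m\leqslant\eta^2(z-r)$, since otherwise~\eqref{eq:res} would give width at most $\eta^2(z-m)\leqslant\eta(z-\ell)$.
By (E1), also $z-\nu(x)\leqslant\eta^2(z-r)$.

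\textbf{Proof of (ii):}
If $x$ is $0$-wide, then (i) and~\eqref{eq:width} give $r\leqslant2\eta R(x)<2\eta(r+r(y))$.
If $x$ is $1$-wide, let $y'\in B\setminus\{x\}$ maximize $r(y')$.
Then $1-R(x)\leqslant\eta(1-r)\leqslant\eta Dr(y')\leqslant R(y')$, so $B=\{x,y'\}$ by~\eqref{eq:normal}.

\textbf{Proof of (iii):}
Let $m'$ be the anchor of the class of $y$ in the epoch of $x$. Then $r(y)\leqslant m'\leqslant\nu(y)$.
By~\eqref{eq:width}, $|x-m|<m'$. Apply~\eqref{eq:res} with $\alpha=m$ and $s=m'$.

\textbf{Proof of (iv):}
We have $x\geqslant r\geqslant1-m'$, and $1-m'$ is a threshold. This gives the first claim.
Now suppose that $y$ is not outer.
If $x$ is $0$-wide, then by (i) it is at least the threshold $2(1-m')$, which is at least $1-\ell(y)$ by~\eqref{eq:narrow}.
If $x$ is $1$-wide, then by (i) it is at least the threshold $1-m'/2$, which again is at least $1-\ell(y)$.
\end{proof}

\subsection{From Prices to Weights}

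The prices in a good bin may sum to less than $\rho$, when the bin relies on winners that are rare in their cells.
We therefore move value to the winners.
Each item of a cell $C$ pays a \emph{levy} $L(C)$, and the winners share the proceeds. The \emph{weight} of an item is
\[
w(x)=\begin{cases}\pi(x)-L(x)+L(x)/q(x),&\text{if $x$ is a winner},\\ \pi(x)-L(x),&\text{otherwise}.\end{cases}
\]
The total weight of all items is at most $\sum_C|C|\pi(C)=\LP/(1-\eps)$.

The levies are defined by the following functions:
\begin{align*}
\tau_1(b)&=\tfrac32-\sqrt2+\sqrt2\,b,\\
\tau(b)&=\min\big\{1,\max\{\tau_1(b),\ \tfrac16+0.6b,\ 2.6b-0.13\}\big\},\\
X(s)&=\kappa(s-b_0)^+(1-2s),\\
L_1(\pi)&=\big(0.056-0.3(\pi-\tfrac12)\big)^+,\\
L_2(\pi)&=\min\{0.035,\ 2(0.4-\pi)^+\},\\
L_3(\pi)&=\begin{cases}(\pi-0.2)/5,&\mu\leqslant\pi\leqslant\frac14,\\(\pi-0.23)/2,&\frac14\leqslant\pi\leqslant0.286,\\0.028,&0.286\leqslant\pi<\frac13,\\0.017,&\pi\geqslant\frac13.\end{cases}
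\end{align*}
The functions $\tau_1$ and $X$ are tuned to the charges $b_0$ and $1-s_0$ of Section~\ref{sec:lower}, where our analysis is tight.
The decimal constants handle the other bins, where there is a little slack.
A cell with price $\pi$ and floor $\ell$ has the following levy.
\[
\begin{array}{l|l}
\text{cell}&\text{levy}\\\hline
\text{$0$-wide}&\pi(1-\tau(\pi))\\
\text{$1$-wide}&X(1-\pi)\\
\text{active, }\ell\geqslant\frac35&L_1(\pi)\\
\text{active, $\frac12$-wide}&L_2(\pi)\\
\text{active, }\ell<\frac25&L_3(\pi)\\
\text{any other}&0
\end{array}
\]
There is one exception.
For an outer cell $C$, let $\omega(C)$ be the maximum of $0$ and all $1-\pi(C')$, where $C'$ is a cell of a later epoch with $\ell(C)+\ell(C')\geqslant1$.
Then $\omega(C)\leqslant\pi(C)$.
If $\omega(C)\geqslant\frac15$ and the levy in the table exceeds $\pi(C)-\omega(C)$, we lower it to $\pi(C)-\omega(C)$ and call $C$ \emph{reduced}.
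Thus, whenever $\omega(C)\geqslant\frac15$, all items of $C$ have weight at least $\omega(C)$.

We need three elementary lemmas about these functions, which are proved in Appendix~\ref{sec:appendix}. Let
\[
\varphi(\beta)=\max\{\beta/6,\ \beta/4-0.003,\ 0.4\beta-0.018,\ \beta-0.123\}.
\]

\begin{lemma}\label{lem:outer}
Let $b\geqslant0$ and $s\leqslant\frac12$. Then
\begin{enumerate}[label=(\roman*)]
\item $b\tau(b)\geqslant\varphi(b)$, \ $X(s)\leqslant0.151$, \ and $s+X(s)\leqslant0.526$;
\item $b\tau(b)+(1-\tau(b))\beta\geqslant\min\{\varphi(\beta),\frac15\}$ for all $\beta\geqslant b$;
\item $\tau(b)(s-b)+\max\{X(s),0.056\}\leqslant\mu$;
\item $1-s+\kappa(s-b_0)^+(s-b)+b\tau_1(b)\geqslant\rho$.
\end{enumerate}
\end{lemma}

In the next two lemmas, an item with price $\pi$ and levy $L$ is either \emph{tried}, with some $q\in(0,1]$ and $w=\pi-L+L/q$, or \emph{not tried}, with $q=1$ and $w=\pi-L$.

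\begin{lemma}\label{lem:two}
Let $a$ and $b$ have levies $L_1(\pi_a)$ and $L_3(\pi_b)$, where $\mu<\pi_b<\frac12\leqslant\pi_a$ and $\pi_a+2\pi_b\geqslant1$. Suppose that $\beta\geqslant0$ and
\begin{equation}\label{eq:two}
\pi_a+\pi_b+(1-q_b)\pi_b+q_b\big((1-q_a)\pi_a+q_a\beta\big)\geqslant1 .
\end{equation}
Then $w_a+w_b+\min\{\varphi(\beta),0.123\}\geqslant\rho$.
\end{lemma}

\begin{lemma}\label{lem:equal}
Let $k\in\{2,3\}$, $\pi\geqslant\frac1{k+1}$, $\beta\geqslant0$, and
\begin{equation}\label{eq:equal}
k\pi+(1-q^k)\pi+q^k\beta\geqslant1 .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $k=2$ and $L=L_2(\pi)$, then $\rho-kw\leqslant\min\{\varphi(\beta),\frac15\}$.
\item If $k=3$ and $L=L_3(\pi)$, or if $k=2$, $L=0$, and the item is not tried, then $\rho-kw\leqslant\min\{\varphi(\beta),\frac15,0.4\beta\}$.
\end{enumerate}
\end{lemma}

We record some consequences of the definitions and Lemma~\ref{lem:outer}(i).
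All weights are non-negative.
The levy is at most $0.151$ for $1$-wide items, $0.123$ for $0$-wide items, $0.056$ for other large items, and $0.035$ for other small items.
Every large item has weight at least $0.444$.
The function $\pi-L_3(\pi)$ is increasing, and it is at least $\pi/2+0.115$ for $\pi\geqslant\frac14$.
An active small item has weight at least $0.205$. This improves to $0.24$ if $\ell\geqslant\frac14$, to $0.298$ if $\ell\geqslant\frac13$, and to $0.316$ if $\frac13\leqslant\ell<\frac25$.

\subsection{Analysis of $\PC$}

We show that every good bin $B$ has total weight $w(B)\geqslant\rho$.
By the bounds just listed, this holds if $B$ has an item of price at least $1$, or two large items, or a large item and a small item of price at least $\frac12$.
We exclude these cases below. In particular, every item that is not $0$-wide can be repaired.

\begin{lemma}\label{lem:pairs}
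If a good bin $B$ consists of a large item $a$ and a small item $y$, and at least one of them is outer, then $w(B)\geqslant\rho$.
\end{lemma}

\begin{proof}
Let $s=1-\pi(a)\leqslant\frac12$ and $b=\pi(y)<\frac12$. Let $x_1,x_2$ be the two items in order of arrival.

Suppose first that $\ell(a)+\ell(y)\geqslant1$, so that the prices sum to at least $1$.
If only one item is outer, the levies sum to at most $0.186<\mu$.
If both are outer and $\pi(x_2)\leqslant\frac45$, then $w(x_1)\geqslant\omega(x_1)\geqslant1-\pi(x_2)$, and $w(B)\geqslant1-L(x_2)>\rho$.
Otherwise, $x_2=a$ and $s<\frac15$, and the levies sum to at most $X(\frac15)+0.123<0.201<\mu$.

So assume that $\ell(a)+\ell(y)<1$.
By Lemma~\ref{lem:geometry}(iv), $x_1$ is risky and outer, and $\nu(x_1)+\ell(x_2)\geqslant1$. Let $q=q(x_1)$.

\textbf{$x_1$ is reduced:}
Try $x_1$. On success take $x_2$, and on failure take from the cell that defines $\omega=\omega(x_1)$.
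This plan gives $\pi(x_1)+q\pi(x_2)+(1-q)(1-\omega)\geqslant1$.
Hence $w(x_1)=\omega+(\pi(x_1)-\omega)/q\geqslant1-\pi(x_2)$, and $w(B)\geqslant1-L(x_2)>\rho$.

\textbf{$x_1=a$ is not reduced:}
Try $a$. On success take $y$, and on failure repair $a$.
This plan gives $1-2s\geqslant q(1-s-b)$, and so
\[
w(a)=1-s-X(s)+X(s)/q\geqslant1-s+\kappa(s-b_0)^+(s-b).
\]
We have $\tau_1(b)<0.8$. If $y$ is $0$-wide, then $w(y)\geqslant b\tau(b)$, and otherwise $w(y)\geqslant0.8b$.
In both cases $w(y)\geqslant b\tau_1(b)$, and Lemma~\ref{lem:outer}(iv) applies.

\textbf{$x_1=y$ is not reduced:}
Fish in the cell of $y$, and take $a$. This plan gives $b/q\geqslant s$.
Hence $w(y)\geqslant b\tau(b)+(1-\tau(b))s$, and $w(B)\geqslant1-\tau(b)(s-b)-L(a)\geqslant\rho$ by Lemma~\ref{lem:outer}(iii).
\end{proof}

\begin{lemma}\label{lem:rest}
Every other good bin $B$ also has $w(B)\geqslant\rho$.
\end{lemma}

\begin{proof}
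By Lemma~\ref{lem:geometry}(ii), $B$ has no $1$-wide item and at most one $0$-wide item, and it has a small item that is not $0$-wide.
Among the small items, let $y^*$ maximize $r(y^*)$, and write $r^*=r(y^*)$. Then $y^*$ is not $0$-wide.
A large item $a\in B$ has $1-r(a)\leqslant Dr^*$.
By~\eqref{eq:narrow}, $r(x)-\ell(x)$ is at most $2D\eta r^*$ for a large $x$, and at most $\eta r^*$ for a small $x$ that is not $0$-wide.
A $0$-wide item has $r(x)\leqslant3\eta r^*$.
So the floors of the items that are not $0$-wide sum to at least $1-4D\eta r^*$.

Suppose that $y^*$ is inactive. Then $r^*\leqslant2\zeta'$, and in particular $\zeta>0$.
By~\eqref{eq:width} and~\eqref{eq:narrow}, the items that are not $0$-wide have magnitude at most $4D\zeta'$.
By Lemma~\ref{lem:good}, they are all inactive, so their weights equal their prices.
Their floors sum to at least $1-8D\eta\zeta'\geqslant1-\zeta$.
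Taking them, and one item from the cell that defines $\zeta$, is a plan. Hence $w(B)\geqslant1-\mu=\rho$.

So let $y^*$ be active.
If $B$ has an inactive large item $a$, then $\ell(a)+\ell(y^*)\geqslant1$, and $w(B)\geqslant1-0.035$.
Otherwise, call the set $H$ of active items the \emph{core} of $B$, and let $M=B\setminus H$ and $v=\sum_{y\in M}r(y)$.
All items of $M$ are small.
An inactive $y\in M$ has $r(y)\leqslant2\zeta'$, and then~\eqref{eq:width} gives $r^*>\ell(y^*)-2\zeta'\geqslant(\Lambda-2)\zeta'$.
It follows that $v\leqslant r^*/400$, and
\begin{equation}\label{eq:core}
\sum_{x\in H}\ell(x)\geqslant1-r^*/50\geqslant0.99 .
\end{equation}

\textbf{Doses:}
If $M\neq\emptyset$, we define a sequence of steps, called a \emph{dose}, with credit $\gamma$ and cost $c$.
\begin{itemize}
\item If $M$ is a single $0$-wide item $y$, a dose takes $y$ if $y$ is safe, and fishes in its cell if $y$ is risky. We call this a \emph{strong} dose.
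By Lemma~\ref{lem:geometry}(i), $\gamma=\nu(y)\geqslant v/(2\eta)$.
Also $w(M)\geqslant\min\{\varphi(c),\frac15\}$. This is clear if $y$ is reduced, and otherwise it follows from Lemma~\ref{lem:outer}(i) and (ii).
\item Otherwise, a dose takes each inactive item of $M$. We call this a \emph{weak} dose.
Here $\gamma\geqslant(1-4\eta)v$, by~\eqref{eq:narrow} and Lemma~\ref{lem:geometry}(ii), and $w(M)\geqslant c$.
\end{itemize}
An item $x\in H$ is \emph{late} if it arrives after some item used to define the dose.
By Lemma~\ref{lem:geometry}(iii), a late item satisfies $\ell(x)\geqslant x-2\eta^2\gamma$.

By~\eqref{eq:core}, $|H|\geqslant2$.
If $H$ contains four small items, or a large item and two small items, then $w(B)\geqslant0.82$.
Three cases remain.

\textbf{Case 1: $H$ consists of a large item $a$ and a small item $b=y^*$.}
If $\ell(a)<\frac35$, then $L(a)=0$ and $\ell(b)>\frac13$, so $w(B)\geqslant0.798$.
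If $\ell(a)\geqslant\frac35$ and $\ell(b)\geqslant\frac25$, then the two prices sum to at least $1$, so $w(B)>0.9$.
Otherwise, the levies are $L_1$ and $L_3$, and $\pi(a)+2\pi(b)\geqslant1$ by~\eqref{eq:core}.

We build a plan.
If $M\neq\emptyset$, try each of $a,b$ that is risky and not late.
If $M=\emptyset$, try the earlier of the two if it is risky.
Take the items that are not tried.
If all tries succeed and $M\neq\emptyset$, add one strong dose or two weak doses. These come after all tries.
Let $\beta$ be their cost, with $\beta=0$ if $M=\emptyset$.
The credit on this path is at least $1$.
For $M=\emptyset$ this is Lemma~\ref{lem:geometry}(iv). Otherwise, the core earns at least $1-v-4\eta^2\gamma$, and the doses earn at least $v+4\eta^2\gamma$.

At the first failure, the plan finishes without further tries or doses.
If $b$ fails, repair $b$, and take $a$ if it is still to come.
If $a$ fails and $b$ is still to come, take $b$ twice.
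If $a$ fails after $b$, repair $a$.
By~\eqref{eq:core}, these paths also have credit at least $1$.

Set $q=1$ for an item that is not tried.
If $b$ arrives first, the cost of the plan is the left-hand side of~\eqref{eq:two}.
If $a$ arrives first, the cost is $\pi(a)+\pi(b)+(1-q_aq_b)\pi(b)+q_aq_b\beta$, which is no larger, as $\pi(b)\leqslant\pi(a)$.
So~\eqref{eq:two} holds.
Since $\beta/2\geqslant\min\{\varphi(\beta),0.123\}$, both kinds of doses give $w(M)\geqslant\min\{\varphi(\beta),0.123\}$.
Lemma~\ref{lem:two} finishes the case.

\textbf{Case 2: $H$ consists of $k\in\{2,3\}$ items, all smaller than $\frac1k$.}
For $x\in H$, let $d(x)=\frac1k-r(x)>0$. Then $\sum_{x\in H}d(x)\leqslant v$, so $M\neq\emptyset$.
By~\eqref{eq:core}, $\ell(x)\geqslant\frac1k-0.01$, and so $\pi(x)\geqslant\frac1{k+1}$.
Let $n(x)=1$ if the dose is strong or $x$ is $\frac12$-wide, and $n(x)=\lceil kd(x)/v+0.1\rceil$ otherwise.

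We build a separate plan for each $x\in H$.
Suppose that $x$ is risky and not late, and that $k=3$ or $x$ is $\frac12$-wide.
Then try $k$ items from its cell, add $n(x)$ doses on success, and repair $x$ on failure.
Otherwise, take $x$ $k$ times and add $n(x)$ doses.

After a failure, the credit is at least $0.97+r(x)/2\geqslant1$.
On the other paths, each of the $k$ items earns at least $\frac1k-(1+2\eta)d(x)-2\eta^2\gamma$.
Indeed, either the try succeeded, or $x$ is safe, or $x$ is late, or~\eqref{eq:narrow} applies with $z=\frac12$.
If $x$ is $\frac12$-wide, Lemma~\ref{lem:geometry}(i) improves this to $\frac12-\eta d(x)-2\eta^2\gamma$.
In each case, the credit $n(x)\gamma$ of the doses makes up the shortfall.
Hence~\eqref{eq:equal} holds for $x$ with $\beta=n(x)c$, and Lemma~\ref{lem:equal} applies.

It suffices to show that $\Sigma=\sum_{x\in H}(\rho-kw(x))$ is at most $kw(M)$.
For a strong dose, $\Sigma\leqslant k\min\{\varphi(c),\frac15\}\leqslant kw(M)$.
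For a weak dose, $\sum_xn(x)<2.1k$, so $\sum_xn(x)\leqslant2k$.
If no item of $H$ is $\frac12$-wide, then $\Sigma\leqslant0.8kc$.
Otherwise $k=2$. A $\frac12$-wide item contributes at most $\min\{\varphi(c),\frac15\}\leqslant0.62c$, and any other item contributes at most $0.4\cdot3c$. So $\Sigma\leqslant1.82c$.
In both cases, $\Sigma\leqslant kc\leqslant kw(M)$.

\textbf{Case 3: $H$ consists of three small items, with floors $\ell_1\geqslant\ell_2\geqslant\ell_3$ and $\ell_1\geqslant\frac13$.}
If $\ell_2\geqslant\frac13$, then $w(B)\geqslant2\cdot0.298+0.205>\rho$.
If $\ell_2<\frac13$ and $\ell_1<\frac25$, then $\ell_3>\frac14$ by~\eqref{eq:core}, and $w(B)\geqslant0.316+2\cdot0.24>\rho$.
Otherwise, $2\ell_1+\ell_3\geqslant0.99+\ell_1-\ell_2>1$.
Let $p>\mu$ be the smaller of the prices of the second and third item. The first item then has price at least $(1-p)/2$, and its levy is at most $L_2$.
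If $p\geqslant\frac14$, then $w(B)\geqslant(1-p)/2-0.035+2(p/2+0.115)\geqslant0.82$.
If $p<\frac14$, then $w(B)\geqslant(0.7-1.5p)+2(0.8p+0.04)>0.8$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The weights are non-negative and sum to at most $\LP/(1-\eps)$.
By Lemmas~\ref{lem:good}, \ref{lem:pairs}, and~\ref{lem:rest}, we get $\LP\geqslant(1-\eps)(1-5\eps)\rho N$.
Each item of size $1$ that we set aside lowers $N$ by at most one and covers one bin.
By Lemmas~\ref{lem:glue} and~\ref{lem:execute}, $\PC$ reads $O(\log n)$ bits, and
\[
\PC(\sigma)\geqslant(1-\eps)^2(1-5\eps)(1-3\eps)\,\rho\cdot\OPT(\sigma)-O(1)\geqslant(\rho-10\eps)\cdot\OPT(\sigma)-O(1).
\]
Rescaling $\eps$ completes the proof.
\end{proof}

\section{Discrete Setting}\label{sec:discrete}

When the sizes come from a known finite set $S$, the advice can name a size before it has appeared, and no bets are needed.

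\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
After the conversion of Lemma~\ref{lem:glue}, each size below $1$ is either in $S$ or of the form $\lambda2^je$ with $e\in S$.
So the smallest sizes of all classes can be given in advance, with $O(\log n+\log|S|)$ bits.
Use them as additional thresholds in every epoch.
Then $\ell(x)\geqslant r(x)$ for each item $x$ in a class, so taking the items of a normal bin is a plan.
Lemma~\ref{lem:normal} gives $\LP\geqslant(1-3\eps)N$.
By Lemmas~\ref{lem:glue} and~\ref{lem:execute}, the algorithm covers $(1-7\eps)\OPT(\sigma)-O(1)$ bins. Now rescale $\eps$.
\end{proof}

Consider sets of at most $2^{k+1}$ sizes and instances of length $n$, with $k$ and $n$ as in Proposition~\ref{prop:lower} and $\log n=o(k)$.
If the advice has length $\omega(\log n)$ and $o(k)$, then the best ratio that can be guaranteed for all such sets is exactly $\rho$.
With $O(k)$ bits, ratio $1-\eps$ is attainable.

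\section{Concluding Remarks}

We determined the value of sublinear information about the future in online bin covering: the best competitive ratio is $\frac{3-\sqrt2}2$, and logarithmic advice approaches it.
The hard instances use sizes that are extremely close to $0$ and $1$.
Theorem~\ref{thm:discrete} shows that any linear lower bound on the advice needs exponentially many possible sizes.
We made no attempt to optimize the dependence on $\eps$, which is very large.

Two questions remain.
Since $o(\log\log n)$ bits give only $\frac12$~\cite{BFKL21}, the only sublinear range that is still unsettled lies between $\log\log n$ and $\log n$. We do not know whether $O(\log\log n)$ bits suffice to approach $\rho$.
Also, Plan Covering trusts its advice, and the best trade-off between consistency and robustness for short predictions of arbitrary sizes is open.

\appendix
\section{Missing Proofs}\label{sec:appendix}

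The function $\varphi$ is piecewise linear. Its \emph{corners} are $\beta=0,\ 0.036,\ 0.1,\ 0.175$, where it takes the values $0,\ 0.006,\ 0.022,\ 0.052$. After the last corner it has slope $1$.

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $U=s-s_0$, $V=b-b_0$, and $\tau_0=\tau_1(b_0)=1-\sqrt2/2$.
For $s\leqslant b_0$ we have $X(s)=0$.
For $s\geqslant b_0$ we have $X(s)=b_0-\tau_0U-2\kappa U^2$, and so, for every real $t$,
\begin{equation}\label{eq:X}
tU+X(s)\leqslant b_0+\frac{(t-\tau_0)^2}{8\kappa}.
\end{equation}
Maximizing the product of $\frac12-b$ with each of the three affine functions in $\tau$ gives
\begin{equation}\label{eq:tau}
\tau(b)(\tfrac12-b)\leqslant0.132 .
\end{equation}

\textbf{Proof of (i):}
The bounds on $X$ are~\eqref{eq:X} with $t=0$ and $t=1$.
For the first bound, note that $\varphi(b)\leqslant b$ and $\tau(b)\geqslant\frac16$, and that the quadratics
\[
b(\tfrac16+0.6b)-(\tfrac b4-0.003),\quad b\tau_1(b)-(0.4b-0.018),\quad b(2.6b-0.13)-(b-0.123)
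\]
have negative discriminants.

\textbf{Proof of (ii):}
The left-hand side is at least $b$ and non-decreasing in $\beta$, so we may assume that $b\leqslant\beta\leqslant\frac12$.
Then $\beta-b\leqslant2\beta(\frac12-b)$.
By~\eqref{eq:tau}, the left-hand side is $\beta-\tau(b)(\beta-b)\geqslant0.73\beta$, while the right-hand side is at most $0.62\beta$.

\textbf{Proof of (iii):}
If $s\leqslant b$, use (i). If $X(s)\leqslant0.056$, use~\eqref{eq:tau}.
Otherwise, let $t\geqslant\tau(b)$ be the largest of the three affine functions at $b$.
By~\eqref{eq:X}, the left-hand side is at most
\[
b_0+t(s_0-b)+\frac{(t-\tau_0)^2}{8\kappa}.
\]
For $t=\tau_1(b)$, this equals $\mu-(\sqrt2-\frac1{4\kappa})V^2\leqslant\mu$.
For $t=\frac16+0.6b$ and $t=2.6b-0.13$, it is a concave quadratic in $b$, with maximum below $0.2069$ and $0.2070$, respectively.

\textbf{Proof of (iv):}
If $s\leqslant b_0$, then already $1-s>\rho$.
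Otherwise, the left-hand side equals $\rho+\kappa U^2-\kappa UV+\sqrt2\,V^2$, which is at least $\rho$ because $\kappa<4\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Write $L_a$ and $L_b$ for the levies, $W=w_a+w_b$, $e=\pi_a-\frac12$, and $d=1-\pi_a-\pi_b$.
Then $d\leqslant\pi_b\leqslant\frac12-d$, and so $d\leqslant\frac14$.
If $\pi_b\geqslant\frac14$, then $W\geqslant0.444+0.24$, and otherwise $W\geqslant\frac34-0.066$.
Hence $W+0.123>\rho$, and it remains to prove that $W+\varphi(\beta)\geqslant\rho$.

\textbf{Neither item is tried:}
Here $\beta\geqslant d$, so $W+\varphi(\beta)\geqslant1-0.056-0.028-0.123=0.793$.

\textbf{Only $a$ is tried:}
By~\eqref{eq:two}, $1/q_a-1\geqslant(d-\beta)/(\pi_a-d)$. For $y\leqslant\frac14$, let
\[
G(y)=\min\Big\{\frac{L_a\,y}{\pi_a-y},\ \frac{L_a(y-0.036)}{\pi_a-y}+0.006\Big\}.
\]
Since $L_a/(\pi_a-y)<\frac14$, this is the minimum of $L_a(y-\beta)/(\pi_a-y)+\varphi(\beta)$ over $\beta\geqslant0$.
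So it suffices to prove that
\begin{equation}\label{eq:G}
G(d)\geqslant d-\mu+L_b .
\end{equation}
Let $g=\frac14-d\geqslant0$ and $z=g+e$. Then $\pi_a-d=\frac14+z$, $\pi_b=\frac14+g-e$, and $e\leqslant2g$. Hence
\[
d-\mu+L_b\leqslant0.0529-g+\max\{\tfrac{g-e}2,\tfrac{g-e}5\}\leqslant0.0529-0.4z .
\]
We therefore need $L_a(Y-g)\geqslant(Z-0.4z)(\frac14+z)$ for $(Y,Z)=(0.25,0.0529)$ and for $(Y,Z)=(0.214,0.0469)$.
The left-hand side is at least $0.056Y-0.3Ye-0.056g\geqslant0.056Y-0.3Yz$.
So the two differences are at least
\[
0.000775-0.0279z+0.4z^2\qquad\text{and}\qquad0.000259-0.0111z+0.4z^2 .
\]
Both have negative discriminants. This proves~\eqref{eq:G}, using only the assumptions on the prices.

\textbf{Both items are tried:}
Here $W=1-d+L_a(1/q_a-1)+L_b(1/q_b-1)$, so we may assume that $\Delta=d-\mu>0$.
Let $y=(1-q_a)\pi_a+q_a\beta$.
If $y\geqslant d$, then $L_a(1/q_a-1)+\varphi(\beta)\geqslant G(d)\geqslant\Delta$, as above.

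Let $y<d$. By~\eqref{eq:two}, $\pi_b>d$ and $1/q_b-1\geqslant(d-y)/(\pi_b-d)$.
We have $\pi_b<0.293$ and
\[
L_b\geqslant3.75(\pi_b-\mu)^2\geqslant15\Delta(\pi_b-d).
\]
By convexity, the first inequality only needs to be checked at $\pi_b=\mu,\ \frac14,\ 0.286,\ 0.293$.
Hence $L_b(1/q_b-1)\geqslant\theta\Delta$, where $\theta=15(d-y)$, and we may assume that $\theta<1$.
Now $(\pi_a-d)/(\pi_a-y)\geqslant1-\frac4{15}\theta$, and both $y/d$ and $(y-0.036)/(d-0.036)$ are at least $1-0.4\theta$.
Since $1/q_a-1=(y-\beta)/(\pi_a-y)$, we get
\[
L_a(1/q_a-1)+\varphi(\beta)\geqslant G(y)\geqslant(1-\theta)G(d)\geqslant(1-\theta)\Delta .
\]
Adding the two bounds gives $W+\varphi(\beta)\geqslant1-d+\Delta=\rho$.

\textbf{Only $b$ is tried:}
If $\beta\geqslant d$, then $W+\varphi(\beta)\geqslant1-0.056-0.123$.
If $L_a=0$, then $W\geqslant0.686+0.205$.
Otherwise, \eqref{eq:two} gives $E:=\pi_b-d\geqslant q_b(\pi_b-\beta)>0$, and $W+\varphi(\beta)$ is at least
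\[
\Psi=0.444+1.3e+\pi_b-L_b+\frac{L_b(\pi_b-\beta)}{E}+\varphi(\beta),\qquad\text{where }e=E-2\pi_b+\tfrac12\geqslant0 .
\]
This is piecewise linear in $\beta\in[0,d]$, and it is at least $0.821$ at $\beta=d$. So we may assume that $\beta$ is a corner.

For fixed $E$ and $\beta$, $\Psi$ is affine in $\pi_b$ on each of the four pieces of $L_3$.
On the two constant pieces, $E\geqslant0.072$, so the slope $L_b/E-1.6$ is negative. There we may increase $\pi_b$, keeping $L_b$ fixed, until $e=0$.
On the other pieces, we may move $\pi_b$ to an endpoint, or to the point where $e=0$.

If $e=0$ and $L_b=0.017$, then $E\geqslant\frac16$, and $\Psi\geqslant0.6855+E/2+0.00425/E\geqslant0.794$.
The other four possibilities are listed below, with $y=\frac14-\beta$.
The entries are lower bounds on $\Psi$, obtained from $uE+u'/E\geqslant2\sqrt{uu'}$.
{\small
\[
\begin{array}{l|l|cccc}
&\Psi-\varphi(\beta)\text{ is at least}&\beta=0&0.036&0.1&0.175\\\hline
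\pi_b=\mu&0.7612+1.3E+0.00142\frac{\mu-\beta}{E}&0.8003&0.8027&0.8113&0.8285\\[2pt]
\pi_b=\frac14&0.684+1.3E+0.01\frac yE&0.7980&0.7954&0.7943&0.7984\\[2pt]
e=0,\ L_b=0.01+\frac E4&0.689+\frac y4+\frac{3E}8+0.01\frac yE&0.8127&0.8051&0.7959&0.7932\\[2pt]
e=0,\ L_b=0.028&0.68+\frac E2+0.028\frac yE&0.7983&0.7954&0.7936&0.7968
\end{array}
\]}
All entries exceed $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equal}]
\textbf{Proof of (i):}
Let $\Delta=\rho-2\pi$, so that $\Delta\leqslant\rho-\frac23<0.1263$.
If the item is not tried, then $\Delta\leqslant\beta-\mu$, and $\rho-2w\leqslant\Delta+0.07\leqslant\min\{\beta-0.137,\ 0.197\}$.

Suppose that it is tried, and let $z=1/q\geqslant1$.
It suffices to show that $2L(z-1)+\varphi(\beta)\geqslant\Delta$, and we may assume that $\Delta>0$.
By~\eqref{eq:equal}, $(3\pi-1)z^2\geqslant\pi-\beta$.

If $\pi\geqslant0.3825$, then $\Delta<0.028$ and $2\Delta+0.014\leqslant2L\leqslant0.07$.
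For $\beta\geqslant0.12$, we have $\varphi(\beta)>\Delta$.
For $\beta<0.12$, we use $\pi<\rho/2$ and the concavity of the square root to get
\[
z\geqslant\sqrt{\frac{\rho/2-\beta}{3\rho/2-1}}\geqslant1.447-2\beta .
\]
Hence $2L(z-1)+\beta/6\geqslant0.447(2\Delta+0.014)\geqslant\Delta$.

If $\pi\leqslant0.3825$, then $2L=0.07$, and $(3\pi-1)(3z^2-1)\geqslant1-3\beta$. So it suffices to show that
\[
F(z)=\frac{2(\frac13-\beta)}{3z^2-1}+0.07(z-1)+\varphi(\beta)\geqslant0.1263\qquad\text{for }z\geqslant1 .
\]
This expression is piecewise linear in $\beta$, and non-decreasing after the last corner. So we may assume that $\beta$ is a corner.
The function $F$ is convex.
For the four corners, take its tangents at $z=2,\ 1.92,\ 1.8,\ 1.6$, respectively.
They have positive slopes, and their values at $z=1$ exceed $0.1267,\ 0.1273,\ 0.1285,\ 0.1402$.

\textbf{Proof of (ii):}
If $k=2$, then $\rho-2w\leqslant\min\{\beta-\mu,\ 0.1263\}$, which is at most each of $\varphi(\beta)$, $\frac15$, and $0.4\beta$.

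Let $k=3$. If the item is not tried, put $d=1-3\pi\leqslant\min\{\beta,\frac14\}$.
From $w\geqslant\pi/2+0.115$, we get $\rho-3w\leqslant d/2-0.052\leqslant0.4d-0.018$, which gives the claim.

If the item is tried, put $e=\pi-\frac14\geqslant0$. Since $L\geqslant0.01$,
\[
\rho-3w\leqslant0.0429-3e-0.03(1/q-1).
\]
For $\beta\geqslant0.16$, this is less than both $0.4\beta-0.018$ and $\frac15$.
For $\beta<0.16$, \eqref{eq:equal} gives $4e\geqslant q^3(\frac14-\beta)$, and the inequality of arithmetic and geometric means gives
\[
3e+\frac{0.03}{q}\geqslant4\Big(\tfrac34\big(\tfrac14-\beta\big)\cdot10^{-6}\Big)^{1/4}.
\]
For $\beta\leqslant0.1$, the right-hand side exceeds $0.0732$, so $\rho-3w<0$.
For $0.1<\beta<0.16$, it exceeds $0.0644$, so $\rho-3w<0.009<0.4\beta-0.018$.
\end{proof}

\end{document}
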